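# Two folds suffice: locality-preserving hashing and sparse recovery in linear space

Claude

*Autonomous unpublished manuscript*

## Abstract

A hash function on a grid is *local* if it sends neighboring points to neighboring cells. Such functions model cameras that superimpose parts of an image on a small sensor, and dictionaries that keep similar keys close in memory. For $k$ keys or nonzero pixels among $n$, the known local schemes use $k^{1+\varepsilon}$ or $O(k\log n)$ cells.

We show that, in every fixed dimension, two non-expansive functions chosen independently of the data achieve linear space. For large $k$, with any prescribed probability less than one, a fixed set of $k$ keys can be stored in constant-size buckets of total capacity $(1+\varepsilon)k$. Likewise, a fixed $k$-sparse image can be recovered, in exact arithmetic, from $(2+\varepsilon)k$ weighted measurements of the buckets. A larger constant number of Lipschitz maps gives binary matrices with $O(k)$ rows that stably estimate an image on a fixed set of $k$ pixels known to the decoder. We also show that constant failure probability is unavoidable in our two-function scheme, and that maps with short periods cannot replace ours.

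## 1 Introduction

Compressive sensing acquires an $n$-pixel image $x$ through a short vector $Ax$ of linear measurements, and reconstructs it on the assumption that only $k$ pixels matter. One simple way to build such a device is to superimpose parts of the image on a small sensor array [UGN+09, TAN10, GIPR11]. Each superposition is a hash function from pixels to sensors, and $A$ stacks the matrices of several such functions. To keep the optics or wiring simple, the functions should be local, and there should be few of them.

Grant and Indyk [GI13] proved that locality is compatible with sparse recovery. They use $O(\log n)$ Lipschitz maps, each a random affine distortion followed by a fold onto $O(k)$ sensors. Locality had been studied earlier for dictionaries. Linial and Sasson [LS96] store $k$ one-dimensional keys by non-expansive hashing, with constant retrieval time, in $k^{1+\varepsilon}$ cells.

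Without locality, a constant number of hash functions and $O(k)$ cells suffice both for dictionaries [PR04, DW07] and for noiseless recovery [GM11, BJCC12]. It is natural to ask whether locality has any asymptotic cost here. The usual proofs bound the probability of each dense set of collisions and sum over all such sets. They break down for Lipschitz maps, which move whole clusters of keys together and are nearly affine at most scales.

### 1.1 Our Contribution

We introduce a hash function called *Ripple-and-Fold*. It perturbs the grid by small random displacements at many scales, and then folds it. It is non-expansive in the maximum norm. Fix the dimension $d$ and constants $\varepsilon,\delta>0$. Each of the following holds for every fixed input, with probability at least $1-\delta$.

- **Storage with two functions.** For large $k$, any $k$ keys in $\mathbb Z^d$ fit in two tables of total capacity $(1+\varepsilon)k$. Buckets have constant size, and each key lies in one of its two buckets (Theorem 2.11, Corollary 2.12). All stored keys within distance $r$ of a query lie within distance $r$ of the query's two buckets.
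- **Exact recovery with two functions.** For large $k$, an exactly $k$-sparse image with unknown support is recovered from $(2+\varepsilon)k$ measurements, whatever $n$ is (Corollary 2.12). Each measurement is a weighted sum over one bucket. The decoder uses exact arithmetic.
- **Stable estimation with constantly many functions.** A constant number of Lipschitz maps onto $O(k)$ sensors forms a lossless expander on any fixed set of $k$ pixels (Theorem 2.13). A decoder that is told the set can estimate the image on it, with $\ell_1$ error at most $\varepsilon$ times the mass outside it (Corollary 2.14).

To our knowledge, the storage result is new even for $d=1$. On a universe $[N]^d$, the functions can be described and evaluated with $\mathrm{polylog}(N)$ bits and time. Thus the number of probes is constant, but the evaluation time is not. Our constants depend on $d$ and are large. The restrictions in the last two items cannot both be dropped, since stable recovery with unknown support needs $\Omega(k\log(n/k))$ measurements [DIPW10].

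The proof is an induction on scales. An obstruction to storage produces, at every scale, a small tree of collisions called a *witness*. A witness for the next scale is of one of two kinds. It may consist of three well-separated witnesses for the current scale, which are independent once the coarser ripples are fixed. Or it may be a *tangle*, in which many short walks nearly close up. Tangles are rare because their cycles are visible at many scales, and every such scale costs a constant factor in probability.

### 1.2 Related work

The closest earlier results are [LS96], [GI13], and the multidimensional locality-preserving hashing of Indyk, Motwani, Raghavan and Vempala [IMRV97]. We take the fold, and the plan of distorting before folding, from [GI13]. Dymond, Kaluža and Kopecká [DKK18] showed that for $d\ge2$ a single map cannot always send a set of lattice points bijectively onto a cube with bounded Lipschitz constant, even if the map depends on the set.

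Several ingredients are borrowed. Two-choice storage comes from cuckoo hashing [PR04, DW07], and decoding by peeling from [GM11, BJCC12]. Estimation on a known set is Price's set query problem [Pri11]. The passage from expansion to $\ell_1$ bounds is due to Berinde et al. [BGI+08]. Witness trees are standard in load balancing [Vöc03]. Treating tangles separately follows Friedman [Fri08] and Bordenave [Bor20]. Sums of random bumps at dyadic scales are familiar from computer graphics [Per85].

### 1.3 Notation

We write $[n]=\{0,\dots,n-1\}$. Logarithms are binary, and $\|\cdot\|$ is the maximum norm. A map is *non-expansive* if it is $1$-Lipschitz in this norm. Floors and remainders act coordinatewise. Points of $\mathbb Z^d$ are called keys or pixels. For an image $x$ and a set $S$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere.

## 2 Hashing and sensing via multiscale folding

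### 2.1 Sparse recovery and hashing

Let $h_1,\dots,h_T$ be functions on $\mathbb Z^d$. The preimages $h_\tau^{-1}(v)$ are the *buckets* of *table* $\tau$.

**Definition 2.1.** A finite set $S$ is *storable* with capacities $b_1,\dots,b_T$ if each key can be assigned to a bucket containing it so that each bucket of table $\tau$ receives at most $b_\tau$ keys. It is *peelable* if every nonempty $S'\subseteq S$ meets some bucket of some table $\tau$ in at least one and at most $b_\tau$ keys.

A peelable set is storable: find such a bucket, assign its remaining keys to it, and repeat. The next two facts are standard.

**Fact 2.2.** *Let $h_1,h_2$ take $m$ values each, and let $b_1,b_2$ be integers. There is a random matrix $A$ with $(2b_1+2b_2+2)m$ rows, each supported on one bucket, with the following property. Any fixed image whose support is peelable is recovered from $Ax$ with probability one.*

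*Proof.* Give the pixels distinct nonzero real numbers $\xi_p$ and independent Gaussians $\gamma_p$. For a bucket of capacity $b$, measure the sums $\sum x_p\xi_p^{\ell}$ for $0\le\ell<2b$, and the checksum $\sum x_p\gamma_p$. At most one $b$-sparse vector on the bucket matches the first $2b$ numbers, and Prony's method finds it. If it also matches the checksum, subtract it from both tables and repeat.

Until an error occurs, the residual image is one of the finitely many restrictions of $x$. The candidates computed from these do not depend on $\gamma$, so a wrong one is accepted with probability zero. Peelability guarantees progress. ∎

**Fact 2.3** ([BGI+08]). *Let $A$ be the binary matrix whose rows are the buckets of $h_1,\dots,h_T$. Suppose that $\sum_\tau|h_\tau(S')|\ge(T-D)|S'|$ for all $S'\subseteq S$. Then $\|Az\|_1\ge(T-2D)\|z\|_1$ for every $z$ supported on $S$.*

*Proof.* Order $S$ by decreasing $|z_p|$. Call $(p,\tau)$ repeated if an earlier key shares the bucket of $p$ in table $\tau$. The first $t$ keys have at most $Dt$ repeated pairs. By partial summation, the sum of $|z_p|$ over repeated pairs is at most $D\|z\|_1$. Now apply the triangle inequality in each bucket. ∎

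### 2.2 Hashing via ripples and folding

Let $w$ be a power of two, and put
$$m=w^d,\qquad R=2^{d+7}w,\qquad I=\lfloor(\log w)/7\rfloor .$$
For each *level* $0\le i\le I$, let $\sigma_i=2^{-i}R$, and let $a_i$ be the largest power of two not exceeding $2w\,2^{-i}/(i+1)^2$. Thus $a_0=2w$, every $a_i$ is an integer, and
$$a_i>\frac{w\,2^{-i}}{(i+1)^2}.\tag{1}$$
Define the bump function $\varphi(t)=\max\{0,\min\{1,2-2\|t\|\}\}$ on $\mathbb R^d$.

**Definition 2.4.** A RIPPLE step chooses independent uniform vectors $U_{i,z}\in[a_i]^d$, for $0\le i\le I$ and $z\in\mathbb Z^d$. It maps $p$ to $u(p)=\lfloor F(p)\rfloor$, where
$$F(p)=\frac p2+\sum_{i=0}^{I}\sum_{z\in\mathbb Z^d}\varphi\Big(\frac{2p}{\sigma_i}-z\Big)U_{i,z}.$$

We say that $p$ *uses* $U_{i,z}$ if its coefficient in $F(p)$ is nonzero. For a lattice point $z$ nearest to $2p/\sigma_i$, with ties broken by a fixed rule, the coefficient equals $1$. We call this variable the *handle* of $p$ at level $i$.

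**Definition 2.5.** For an integer $a$, let $\mathrm{fold}(a)$ be $a\bmod w$ if $\lfloor a/w\rfloor$ is even, and $w-1-(a\bmod w)$ otherwise. The *Ripple-and-Fold* function $h:\mathbb Z^d\to[w]^d$ applies fold to each coordinate of $u(p)$. With $B=2^{d+10}$, its *interleaved version* $\hat h:\mathbb Z^d\to[Bw]^d$ is
$$\hat h(p)=B\,h(p)+4\big(\lfloor u(p)/w\rfloor\bmod (B/4)\big)+(p\bmod4).$$

So $\hat h$ splits each bucket of $h$ into a block of $\beta=B^d$ sensors. Call two keys *far* if their distance is at least $R$. The following is proved in the appendix.

**Lemma 2.6.**

1. *The map $h$ is non-expansive, and $\hat h$ is $2B$-Lipschitz.*
2. *If $p\ne q$ and $\hat h(p)=\hat h(q)$, then $h(p)=h(q)$ and $\|p-q\|\ge2R$. Hence, for any $p$, a bucket of $h$ contains at most $\beta$ keys that are not far from $p$.*
3. *Keys at distance at least $\sigma_i$ use no common variable at any level $i'\ge i$.*
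4. *Given all variables except the level-$i$ handle of $p$, the value $h(p)$ equals any given point with probability at most $(2/a_i)^d$. For $i=0$ it is uniform on $[w]^d$.*

By parts 3 and 4, if $p$ is far from every key in some set, then $h(p)$ is uniform and independent of their hash values. With part 2, this gives
$$\Pr[\hat h(p)=\hat h(q)]\le1/m\qquad(p\ne q).\tag{2}$$
Thus $\hat h$ is both Lipschitz and universal. This is consistent with the impossibility theorem of [GI13], which concerns overlaps between continuous images of pixels.

### 2.3 Cores and witnesses

Let $h_1,\dots,h_T$ be independent Ripple-and-Fold functions, where $T\ge2$. Fix a set $S$ with $|S|\le\lambda m$, and put $D=145$.

**Definition 2.7.** A *witness* is a finite rooted ordered tree whose nodes carry keys of $S$, possibly repeated, and whose edges carry indices in $\{1,\dots,T\}$. We require that:

- adjacent nodes carry far keys;
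- the edge from a node to its parent has a different index from every edge to its children.

The witness *occurs* if $h_\tau(p)=h_\tau(q)$ for each edge of index $\tau$ between keys $p$ and $q$. It *avoids* $\tau$ if no edge at the root has index $\tau$.

A *walk* is a witness that is a path starting at the root. A *branch* is a walk with one edge. A *fan* is a set of branches with a common root, any two of which have different indices or far endpoints.

**Definition 2.8.** A nonempty set $S'\subseteq S$ is a *core* if, for every $p\in S'$ and every $\tau$, there is a fan of $D$ occurring branches with root $p$ that avoid $\tau$ and end in $S'$.

A finite family $\mathcal W$ of witnesses with nonnegative weights *covers* $S'$ if, for every $p\in S'$ and every $\tau$, its occurring members with root $p$ that avoid $\tau$ have total weight at least $1$. We write $N(\mathcal W)$ for the total weight of all its occurring members.

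A *conflict at level $i$* is one of the following:

- two walks with the same root and different first branches, whose last keys are at distance less than $\sigma_i$;
- one walk with at least two edges, whose last key is at distance less than $\sigma_i$ from the endpoint of its first branch.

An *$(i,t)$-tangle* is a witness formed by gluing, at a common root, the walks of $72$ conflicts at level $i$. Each walk has at most $t$ edges, and the first branches of all the walks must be distinct and form a fan. Whether a tree is a tangle does not depend on the hash functions.

The next lemma is proved in the appendix.

**Lemma 2.9.** *There is $i_*=i_*(d,T)$ with the following property. If $i_*\le i\le I$, $t\le\log i+3$ and $\lambda\le i^3$, then the expected number of occurring $(i,t)$-tangles is at most $2^{-17di}m$.*

We enlarge $i_*$ so that $i^3T^3\le2^i$ and $2^{i+1}(i+1)^2\le4^i$ for all $i\ge i_*$. Both of our theorems follow from the next statement.

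**Proposition 2.10.** *Let $i_0\ge i_*$ be an integer with $\lambda\le i_0^3$. Let $\mathcal W_0$ be a fixed weighted family of witnesses of depth at most $2$ such that*
$$\mathbb E\,N(\mathcal W_0)\le2^{-9di_0}m .$$
*Then, with probability at least $1-6\cdot2^{-i_0}$, the family $\mathcal W_0$ covers no core.*

*Proof.* Put $i_j=2^ji_0$, and let $J\ge0$ be least with $2^{7i_J}\ge w$. Then $i_j\le I$ for all $j<J$.

**The families.** For $j<J$, we define a family $\mathcal W_{j+1}$ of depth at most $j+3$. It contains every $(i_j,j+3)$-tangle, with weight $1$. It also contains every *product*. A product consists of a root $p$ and, for $a=1,2,3$, a witness $W_a\in\mathcal W_j$ whose root $q_a$ is joined to $p$ by an edge of index $\tau_a$. We require that:

- (a) $q_a$ is far from $p$, and $W_a$ avoids $\tau_a$;
- (b) keys of different $W_a$ are at distance at least $\sigma_{i_j}$;
- (c) every non-root node of $W_a$ has its key at distance at least $\sigma_{i_j}$ from $q_a$.

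The weight of a product is the product of the weights of $W_1,W_2,W_3$. None of these families depends on the hash functions. Write $N_j=N(\mathcal W_j)$.

**A covered core stays covered.** Suppose $\mathcal W_j$ covers a core $S'$. Fix $p\in S'$ and $\tau$, and take a fan as in Definition 2.8. Consider conflicts at level $i_j$ made of occurring walks that have at most $j+3$ edges and begin with branches of this fan. Choose a maximal collection of such conflicts in which no branch is used twice.

If the collection has at least $72$ conflicts, we obtain an occurring tangle with root $p$ that avoids $\tau$.

Otherwise it uses at most $142$ branches, so three branches $(\tau_a,q_a)$ remain. By maximality, no conflict can be formed from these three. Take any occurring witnesses $W_a\in\mathcal W_j$ with root $q_a$ that avoid $\tau_a$. Every node of $W_a$ is the end of an occurring walk from $p$ that begins with branch $a$ and has at most $j+3$ edges. Hence (b) and (c) hold, and we obtain an occurring product that avoids $\tau$. Summed over all choices of the $W_a$, these products have weight at least $1$.

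In both cases $\mathcal W_{j+1}$ covers $S'$. So if $\mathcal W_0$ covers a core, then $N_J\ge1$.

**Products are rare.** Let $\mathcal F_j$ be the $\sigma$-field generated by the variables of all $T$ functions at levels less than $i_j$. Define the event
$$G_j=\big\{\mathbb E[N_j\mid\mathcal F_j]\le2^{-8di_j}m\big\}.$$
Fix $j<J$, write $i=i_j$, and fix a product in $\mathcal W_{j+1}$. Let $V_a$ be the level-$i$ handle of $q_a$ in the function $h_{\tau_a}$.

By (a)–(c) and Lemma 2.6(3), the variables $V_1,V_2,V_3$ are distinct. They affect neither the occurrence of any $W_a$ nor the hash values of $p$. Moreover, $V_a$ does not affect the hash values of $q_{a'}$ for $a'\ne a$. Given all other variables, the three collisions at the root are therefore independent. By Lemma 2.6(4) and (1), each has probability at most $(2/a_i)^d\le4^{di}/m$.

By (b), the occurrences of $W_1,W_2,W_3$ are independent given $\mathcal F_j$. Hence
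$$\Pr[\text{the product occurs}\mid\mathcal F_j]\le\prod_{a=1}^3\frac{4^{di}}m\Pr[W_a\text{ occurs}\mid\mathcal F_j].$$
Sum this over $p$ and the three pairs $(\tau_a,W_a)$, with weights. On $G_j$, the conditional expected weight of occurring products is at most
$$\lambda m\,\big(T\,4^{di}\,2^{-8di}\big)^3=\lambda T^3\,2^{-18di}m\le2^{-17di}m .$$

**Conclusion.** Since $j\le\log i_j$, Lemma 2.9 applies to the tangles in $\mathcal W_{j+1}$. Thus
$$\mathbb E[\mathbf 1_{G_j}N_{j+1}]\le2\cdot2^{-17di_j}m .$$
We have $G_j\in\mathcal F_j\subseteq\mathcal F_{j+1}$ and $i_{j+1}=2i_j$. Markov's inequality therefore gives $\Pr[G_j\setminus G_{j+1}]\le2\cdot2^{-di_j}$. Similarly, $G_0$ fails with probability at most $2^{-di_0}$. Finally,
$$\Pr[G_J\text{ and }N_J\ge1]\le2^{-8di_J}m\le2^{-di_J}.$$
These bounds add up to at most $6\cdot2^{-i_0}$. ∎

### 2.4 Guarantees for two folds

**Theorem 2.11.** *For every $d\ge1$ there are constants $b,c,C>0$ with the following property. Let $w$ be a power of two, $m=w^d$, $0<\varepsilon\le1$ and $\lambda\ge C\varepsilon^{-3}$. Let $h_1,h_2:\mathbb Z^d\to[w]^d$ be independent Ripple-and-Fold functions. Then any fixed set $S$ with $|S|\le\lambda m$ is peelable with capacities*
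$$b_1=\lfloor(1+\varepsilon)\lambda\rfloor,\qquad b_2=b$$
*with probability at least $1-e^{-c\varepsilon^2\lambda}$.*

*Proof.* Take $b=D\beta$, and take $C$ large, in particular $C\ge b$. Suppose $S$ is not peelable. Then there is a nonempty $S'\subseteq S$ such that every bucket of table $\tau$ that meets $S'$ contains more than $b_\tau$ of its keys.

For $p\in S'$, each of the two buckets of $p$ contains more than $D\beta$ keys of $S'$. By Lemma 2.6(2), we can greedily choose $D$ of them that are far from $p$ and from one another. So $S'$ is a core.

Put $\kappa=\lfloor\varepsilon\lambda/(2\beta)\rfloor-1$. Let $\mathcal W_0$ consist of all witnesses with pairwise far keys that have one of two forms:

- a root with $\kappa$ children, joined to it by edges of index $1$;
- a root with one child, joined by an edge of index $2$, which has $\kappa$ children joined by edges of index $1$.

Give each the weight $((1+\varepsilon/2)\lambda)^{-\kappa}$.

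The first form avoids $2$, and the second avoids $1$. To build an occurring witness of either form at $p\in S'$, choose its keys one at a time inside $S'$. Each of the $\kappa$ leaves has at least
$$(1+\varepsilon)\lambda-(\kappa+1)\beta\ge(1+\varepsilon/2)\lambda$$
choices. Hence $\mathcal W_0$ covers $S'$.

Pairwise far keys have independent uniform hash values, so
$$\mathbb E\,N(\mathcal W_0)\le\lambda m(1+\lambda)(1+\varepsilon/2)^{-\kappa}\le2^{-\varepsilon^2\lambda/(8\beta)}m .$$
The last step uses $1+\varepsilon/2\ge2^{\varepsilon/2}$ and $\varepsilon^2\lambda\ge C^{2/3}\lambda^{1/3}$, with $C$ large.

Set $i_0=\lfloor\varepsilon^2\lambda/(72d\beta)\rfloor$. For large $C$ we have $i_0\ge i_*$ and $i_0^3\ge\lambda$. Proposition 2.10 now bounds the failure probability by $6\cdot2^{-i_0}\le e^{-c\varepsilon^2\lambda}$. ∎

**Corollary 2.12.** *Fix $d$ and $\varepsilon,\delta\in(0,1)$, and let $k$ be large enough in terms of these. There is a distribution on pairs of non-expansive maps from $\mathbb Z^d$ to a cubic grid with the following properties.*

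1. *Any fixed set of at most $k$ keys is storable with probability at least $1-\delta$, in buckets of constant size and total capacity at most $(1+\varepsilon)k$.*
2. *Any fixed image with at most $k$ nonzero pixels is recovered with probability at least $1-\delta$, in exact arithmetic, from at most $(2+\varepsilon)k$ linear measurements. Each measurement is supported on one bucket, and each pixel enters $O(1)$ measurements.*

*Proof.* Apply Theorem 2.11 with $\varepsilon/3$. Choose a constant $\lambda_1$ large enough that the theorem applies for all $\lambda\ge\lambda_1$ with failure probability at most $\delta$, and that $2b+2\le\varepsilon\lambda_1/3$. For $k\ge\lambda_1$, choose $w$ so that $\lambda=k/w^d$ lies in $[\lambda_1,2^d\lambda_1)$. The total capacity is $(b_1+b_2)m\le(1+\varepsilon)k$. Fact 2.2 uses $(2b_1+2b_2+2)m\le(2+\varepsilon)k$ rows. ∎

### 2.5 Guarantees for constantly many folds

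We now use the interleaved functions, so that each sensor records a single unweighted sum.

**Theorem 2.13.** *For every $d\ge1$, $T>145$ and $\delta>0$ there is $\lambda_0>0$ with the following property. Let $w$ be a power of two, and let $S$ be a fixed set with $|S|\le\lambda_0w^d$. Then, with probability at least $1-\delta$, independent interleaved functions $\hat h_1,\dots,\hat h_T$ satisfy*
$$\sum_{\tau=1}^T|\hat h_\tau(S')|\ge(T-145)|S'|\qquad\text{for all }S'\subseteq S .$$

*Proof.* Let $S'$ be a minimal set violating the inequality. Every $p\in S'$ shares at least $D+1$ of its $T$ sensors with other keys of $S'$, since otherwise $S'\setminus\{p\}$ would also violate it. By Lemma 2.6(2), this gives occurring branches at $p$ with $D+1$ different indices, all ending in $S'$. So $S'$ is a core.

This core is covered by the family $\mathcal W_0$ of all branches, each with weight $1$. We have $\mathbb E\,N(\mathcal W_0)\le T\lambda_0^2m$. Choose $i_0\ge i_*$ with $6\cdot2^{-i_0}\le\delta$, and then $\lambda_0$ with $T\lambda_0^2\le2^{-9di_0}$. Apply Proposition 2.10. ∎

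**Corollary 2.14.** *Fix $d$ and $\delta>0$, and let $0<\varepsilon\le1$. There is a random binary matrix $A$ with $O(k/\varepsilon)$ rows, made of $435$ maps with Lipschitz constant $O_d(1)$, with the following property. For any fixed image $x$ and fixed set $S$ of at most $k$ pixels, a decoder given $Ax$ and $S$ finds $x^*$ such that*
$$\|x^*-x_S\|_1\le\varepsilon\|x-x_S\|_1$$
*with probability at least $1-\delta$.*

*Proof.* Let $T=3D$, and take $\lambda_0$ from Theorem 2.13 with failure probability $\delta/2$. Put $\lambda=\min\{\lambda_0,\varepsilon\delta/12\}$, and choose the least power of two $w$ with $k\le\lambda w^d$. Then $A$ has $T\beta m=O(k/\varepsilon)$ rows.

Let $\Gamma$ be the set of sensors hit by $S$. Let $x^*$ minimize $\|(Ax-Az)_\Gamma\|_1$ over all $z$ supported on $S$. When the expansion inequality holds, Fact 2.3 gives
$$\frac T3\|x^*-x_S\|_1\le\|A(x^*-x_S)\|_1\le2\|(A(x-x_S))_\Gamma\|_1 .$$
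By (2), the last norm has expectation at most $T\lambda\|x-x_S\|_1$. Markov's inequality finishes the proof. ∎

### 2.6 Short descriptions

Suppose all keys lie in $[N]^d$, with $N\ge w$. The witnesses used in either theorem have $O((\lambda+1)3^J)$ nodes, and $3^J=O(\log^2(2w))$. Each key uses at most $2^d$ variables per level.

Generate each level of each function from its own independent seed, so that the variables within a level are $K$-wise independent. For a suitable $K=O((\lambda+1)\log^2(2w))$, this changes neither the probability that a witness occurs nor its conditional probability given the coarser levels. These are the only probabilistic quantities in the proof of Proposition 2.10, and (2) also remains valid. So all the results above still hold.

The ranges $[a_i]^d$ have sizes that are powers of two, so the variables can be generated by random polynomials over a binary field. The description length and evaluation time are then polynomial in $\lambda+\log N$.

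## 3 Impossibility of stronger guarantees

One data-independent function cannot replace two. If it has $O(k)$ buckets, then $k$ random keys from a large box put $\Omega(\log k/\log\log k)$ keys in some bucket with high probability, by the usual balls-in-bins bound.

Ordinary cuckoo hashing fails with probability tending to zero. The next theorem shows that its non-expansive version cannot. For fixed $\varepsilon$, the exponent in Theorem 2.11 is therefore optimal up to a constant factor.

**Theorem 3.1.** *Let $w\ge16$ be a power of two, and let $\lambda\ge1$. For any distribution on pairs of non-expansive maps $\mathbb Z^d\to[w]^d$, there is a set of at most $\lambda w^d$ keys that fails to be storable with capacities $2\lambda,2\lambda$ with probability at least $e^{-O_d(\lambda)}$.*

*Proof.* Let $s=w/16$, and partition each table into $16^d$ boxes of side $s$. Take a large collection of disjoint cubes of $s^d$ keys each. The *type* of a cube is the pair of boxes containing the images of its first corner.

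Sample $M=\lfloor4\cdot3^d\lambda\rfloor+1$ cubes independently and uniformly. They contain at most $Ms^d\le\lambda w^d$ keys. For any fixed pair of maps, they all have the same type with probability at least $16^{-2d(M-1)}$, by convexity. If the collection is large enough, they are distinct and of the same type with probability at least $16^{-2dM}$.

In that event, their $Ms^d$ keys meet at most $(3s)^d$ buckets in each table. These buckets have total capacity at most $4\cdot3^d\lambda s^d<Ms^d$. Averaging over the sample gives the required set. ∎

Plain wrapping and folding have periods of length at most $2w$, even when preceded by an integer affine map. Such maps cannot replace the ripples.

**Theorem 3.2.** *Fix $d$, positive integers $T,b,L$, and $\lambda>0$. Consider any distribution on maps $h_1,\dots,h_T$ such that each $h_\tau$ has a nonzero period $v_\tau\in\mathbb Z^d$ with $\|v_\tau\|\le Lw$. As $w\to\infty$, some set of at most $\lambda w^d$ keys fails to be storable with all capacities equal to $b$ with probability $1-o(1)$.*

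*Proof.* Let $P=\{\sum_\tau c_\tau v_\tau:\ c_\tau\in[Tb+1]\}$. Any bucket that meets a translate of $P$ contains at least $Tb+1$ of its points. The buckets meeting that translate thus have total capacity at most $Tb|P|/(Tb+1)<|P|$. So no translate of $P$ is storable.

The set $P$ has bounded size and diameter $O(w)$. A suitable fixed box of side $O(w)$ therefore contains $\Omega(w^d)$ disjoint translates of it. Include each point of this box in $S$ independently, with a small constant probability. With probability $1-o(1)$, we have $|S|\le\lambda w^d$ and $S$ contains one of these translates. Averaging over $S$ completes the proof. ∎

## A Appendix

### A.1 Proof of Lemma 2.6

*Part 1.* At each level, at most $2^{d+1}$ variables are used by $p$ or $q$. The function $\varphi$ is $2$-Lipschitz. So the level-$i$ sum in $F$ has Lipschitz constant at most
$$2^{d+3}\frac{a_i}{\sigma_i}\le\frac1{8(i+1)^2}.$$
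These constants add up to less than $1/4$. Hence
$$\tfrac14\|p-q\|\le\|F(p)-F(q)\|\le\tfrac34\|p-q\|.\tag{3}$$
The integer $\|u(p)-u(q)\|$ is less than $\|p-q\|+1$, so $u$ is non-expansive. The fold is also non-expansive, and therefore so is $h$. Finally, $\hat h-Bh$ takes values in $[B]^d$, which makes $\hat h$ $2B$-Lipschitz.

*Part 2.* Suppose $\hat h(p)=\hat h(q)$. Then $h(p)=h(q)$ and $p\equiv q\pmod4$. Also $\lfloor u(p)/w\rfloor\equiv\lfloor u(q)/w\rfloor$ modulo the even number $B/4$. Together these give $u(p)\equiv u(q)$ modulo $Bw/4=2R$.

If $u(p)=u(q)$, then (3) gives $\|p-q\|<4$, so $p=q$. Otherwise $\|p-q\|\ge\|u(p)-u(q)\|\ge2R$.

The keys that are not far from a given key have pairwise distances less than $2R$. Those lying in one bucket of $h$ thus occupy distinct sensors of its block, so there are at most $\beta$ of them.

*Part 3.* A key that uses $U_{i',z}$ is at distance less than $\sigma_{i'}/2$ from $\sigma_{i'}z/2$. Two such keys are at distance less than $\sigma_{i'}\le\sigma_i$.

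*Part 4.* The handle is an integer vector with coefficient $1$. Given the other variables, $u(p)$ is therefore uniform on a translate of $[a_i]^d$. The fold takes each value exactly twice on any $2w$ consecutive integers, and $a_i\le a_0=2w$. Both claims follow. ∎

### A.2 Proof of Lemma 2.9

Implicit constants depend only on $d$ and $T$. The *shape* of a tangle consists of the lengths of its walks, their grouping into conflicts, and the indices on its edges. A tangle has $\nu\le144t+1=O(\log i)$ nodes, so there are $2^{O(\log i)}$ shapes.

Fix a shape, and number its nodes $1,\dots,\nu$ so that parents precede children. For $\ell\ge2$, let $e_\ell$ be the index on the edge from node $\ell$ to its parent. Assign keys $p_1,\dots,p_\nu$ to the nodes. For $\ell\ge2$, $\tau\ne e_\ell$ and $1\le g\le i$, call $(\ell,\tau,g)$ a *coincidence* if both of the following hold:

- $\|p_\ell-p_{\ell'}\|\ge\sigma_g$ for all $\ell'<\ell$;
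- $\|h_\tau(p_\ell)-h_\tau(p_{\ell'})\|<\sigma_g$ for some $\ell'<\ell$.

**Step 1: an occurring tangle has at least $18i$ coincidences.**

Consider all distances $\|p_\ell-p_{\ell'}\|$ and $\|h_\tau(p_\ell)-h_\tau(p_{\ell'})\|$. There are at most $(T+1)\nu^2$ of them. Call $g\in\{1,\dots,i\}$ *clean* if none of them lies in $[\sigma_g,2\sigma_g)$. These intervals are disjoint, so for large $i$ at least $i/2$ values of $g$ are clean. It suffices to find $36$ coincidences for each clean $g$.

For clean $g$, being at distance less than $\sigma_g$ is an equivalence relation on the keys of the tangle. It is also an equivalence relation on their hash values in each table. By non-expansiveness, equivalent keys have equivalent hash values.

Form a bipartite graph $X$. Its vertices are the classes of keys and, separately for each table, the classes of hash values. Join each key class to its $T$ value classes.

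Build $X$ by adding $p_1,p_2,\dots$ in order. The root gives a star. A key in an existing class adds nothing. A key $p_\ell$ in a new class adds one key vertex and $T$ edges. Its edge of index $e_\ell$ leads to an existing vertex, because the tangle occurs. Its edge of any other index $\tau$ leads to an existing vertex exactly when $(\ell,\tau,g)$ is a coincidence. Thus $X$ is connected, and its cycle rank $|E(X)|-|V(X)|+1$ equals the number of coincidences at level $g$.

Contract the star of the root to one vertex $o$, keeping parallel edges. This preserves the cycle rank. Each first branch of the tangle gives an edge at $o$, because its endpoint is far from the root. These edges are distinct, by the definition of a fan.

Call an edge at $o$ *pendant* if it is the only edge from $o$ to some component of the graph with $o$ deleted, and that component is a tree. A component with cycle rank $\gamma$ that is joined to $o$ by $e$ edges contributes $\gamma+e-1$ to the total cycle rank. This is at least $e/2$ unless $e=1$ and $\gamma=0$. So the cycle rank is at least half the number of non-pendant edges at $o$.

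Each walk of the tangle traces a non-backtracking walk in $X$, since consecutive keys are far and consecutive indices differ. If its first branch gives a pendant edge, then the walk stays in the corresponding tree and never revisits a vertex. Keys at distance less than $\sigma_i\le\sigma_g$ lie in the same class. Hence such a walk cannot form a conflict by itself, and two such walks with different first branches cannot form one together.

Each of the $72$ conflicts therefore supplies its own non-pendant edge at $o$. The cycle rank is at least $36$, as required.

**Step 2: coincidences are unlikely.**

Let $\Gamma_\ell$ be the number of coincidences whose first entry is at most $\ell$. Let $\chi_\ell$ be the indicator that all edges among the first $\ell$ nodes are collisions in their tables. Put
$$Y_\ell=\sum_{p_1,\dots,p_\ell\in S}\chi_\ell\,2^{d\Gamma_\ell}.$$
We show that $\mathbb E\,Y_\ell\le i^{O(1)}\,\mathbb E\,Y_{\ell-1}$ for $\ell\ge2$.

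Fix $p_1,\dots,p_\ell$. Let $g_0$ be the least $g\in\{1,\dots,i\}$ such that $p_\ell$ is at distance at least $\sigma_g$ from all earlier keys. If there is no such $g$, then $\Gamma_\ell=\Gamma_{\ell-1}$ and (4) below is immediate.

Otherwise, condition on all variables except the level-$g_0$ handles of $p_\ell$ in the functions $h_\tau$ with $\tau\ne e_\ell$. No earlier key uses these handles, so $\chi_\ell$ and $\Gamma_{\ell-1}$ are determined.

Let $c_\tau$ be the number of coincidences $(\ell,\tau,g)$. The corresponding values of $g$, if any, form an interval starting at $g_0$. So $c_\tau\ge c\ge1$ forces $h_\tau(p_\ell)$ to be at distance less than $\sigma_{g_0+c-1}$ from one of at most $\nu$ determined points. By Lemma 2.6(4) and (1), this has conditional probability at most
$$\nu\left(\frac{4\sigma_{g_0+c-1}}{a_{g_0}}\right)^d\le\nu\,\big(2^{d+10}(i+1)^2\big)^d\,2^{-dc}.$$
Since $c_\tau\le i$, the conditional expectation of $2^{dc_\tau}$ is at most $i^{O(1)}$. The $c_\tau$ are conditionally independent. Therefore
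$$\mathbb E\big[\chi_\ell2^{d\Gamma_\ell}\big]\le i^{O(1)}\,\mathbb E\big[\chi_\ell2^{d\Gamma_{\ell-1}}\big].\tag{4}$$

Now sum over $p_\ell$, which must lie in the bucket of its parent in table $e_\ell$. By Lemma 2.6(2), that bucket always contains at most $\beta\nu$ keys that are not far from some earlier key. A key that is far from all earlier keys lands in it with probability $1/m$, independently of their hash values. Hence
$$\sum_{p_\ell\in S}\mathbb E\big[\chi_\ell2^{d\Gamma_{\ell-1}}\big]\le(\beta\nu+\lambda)\,\mathbb E\big[\chi_{\ell-1}2^{d\Gamma_{\ell-1}}\big].$$
As $\lambda\le i^3$, this proves the claimed recursion.

Finally, $Y_1=|S|\le i^3m$ and $\nu=O(\log i)$, so $\mathbb E\,Y_\nu\le2^{O(\log^2i)}m$. By Step 1, each occurring tangle of the given shape contributes at least $2^{18di}$ to $Y_\nu$. Summing over shapes, the expected number of occurring tangles is at most
$$2^{O(\log^2i)-18di}\,m\le2^{-17di}m$$
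once $i\ge i_*(d,T)$. ∎
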